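\documentclass[letterpaper]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ang}{\measuredangle}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent\textbf{#1.}}

\title{When Is the Tyranny of the Majority Stable?\\
\large A Short Proof for the Two-Group Averaging Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to settle disagreements about how an automated system should behave is to average its stakeholders' preference vectors. Feffer, Heidari, and Lipton (2023) modeled this mechanism as a game between two homogeneous groups with distinct true preferences. Each group reports a unit vector, and the minority holds a share $0<\alpha<1/2$ of the population. We give a short proof of their characterization of pure strategy equilibria by reducing the minority's best-response condition to one equation between angles. In every dimension $d\ge 2$, we show that (a) a pure strategy Nash equilibrium exists exactly when the angle between the true vectors is at most $\pi-\sin^{-1}(\alpha/(1-\alpha))$; (b) it is then unique and has the form they found; and (c) its outcome is the majority's true vector. The original statement excludes the threshold angle itself. We correct this endpoint and show that the original condition is exactly the condition for a \emph{strict} equilibrium.
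\end{abstract}

\section{Introduction}

Automated systems make choices on which people disagree, and participatory machine learning seeks to give those people a say. In the Moral Machine experiment, \citet{awad2018} collected judgments about dilemmas facing autonomous vehicles. \citet{noothigattu2018} then proposed fitting a linear scoring rule to each respondent and averaging the resulting \emph{preference vectors}.

\citet{feffer2023} asked what happens when participants can misreport. They considered two homogeneous groups with distinct true vectors, each acting as one player, and a minority share $0<\alpha<1/2$. Their main result (Theorems 1 and 2 of that paper) determines when a pure strategy equilibrium exists and what it is. The proof uses five lemmas and several case analyses. It is carried out in the plane, with a separate argument showing that equilibria in higher dimensions are planar.

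In this paper, we derive the characterization from a single equation. Let $\varphi$ be the angle between the true vectors and let $\beta=\sin^{-1}(\alpha/(1-\alpha))$. The majority can produce any outcome, so in equilibrium it gets its own. The minority can produce any outcome within angle $\beta$ of the majority's report. Thus, the minority has no profitable deviation precisely when
\begin{center}
\emph{the majority's report is at angle $\varphi+\beta$ from the minority's true vector.}
\end{center}
For this two-group game, in every dimension $d\ge2$, we conclude that: (i) no pure strategy equilibrium exists if $\varphi+\beta>\pi$, since no angle exceeds $\pi$; and (ii) if $\varphi+\beta\le\pi$, there is exactly one, given by the formulas of \citet{feffer2023}.

One difference from the original statement needs emphasis. Theorem 1 of \citet{feffer2023} also denies existence when $\varphi+\beta=\pi$. Under that paper's definition of equilibrium, this endpoint claim is false, and Section~\ref{sec:endpoint} gives a counterexample. We prove everything else asserted in the two theorems, and we show that the endpoint claim becomes true if equilibria are required to be strict.

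\section{Related Work}

Our starting point is \citet{feffer2023}, whose proof is the only earlier one that we know of. The model, the threshold, and the equilibrium formulas are theirs, as are several ingredients that we prove again below. Their Lemmas 1 and 3 show that the majority can dictate the outcome, and their Lemma 2 bounds the minority's pull by $\beta$. The cone of attainable outcomes appears in the proof of their Lemma 5, and their Appendix C uses the spherical triangle inequality on a deviation toward the minority's true vector. Our contribution is to compute the minority's optimal value exactly and read the whole characterization from it. The geometry of attainable directions is classical: it is that of a boat crossing a current slower or faster than itself (see, e.g., \citet{oshea2010}).

\paragraph{Preference aggregation for participatory ML}
\citet{baharav2026} continue the study of averaged scoring vectors. They show that the angular mean gives each voter type a proportional share of agreement in expectation when alternatives are spherically symmetric. Their results concern proportionality, whereas ours concern equilibria.

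\paragraph{Computational social choice}
\citet{renault2005} study strategic average voting as a way of protecting minorities. \citet{li2026} characterize pure equilibria of weighted averaging over compact convex sets with squared Euclidean loss. There, a potential function guarantees existence. In our setting, reports and outcomes lie on a sphere, and existence can fail.

\section{Problem Setup}

A majority $A$ and a minority $D$ make up shares $1-\alpha$ and $\alpha$ of a population, where $0<\alpha<1/2$. Their true preferences are distinct unit vectors $a,b\in\mathbb{R}^d$, where $d\ge2$. (These are $\theta^*_A$ and $\theta^*_D$ in \citep{feffer2023}.) A preference vector ranks alternatives by its dot product with their features, so only its direction matters.

For unit vectors, write $\ang(v,w)=\cos^{-1}(v\cdot w)\in[0,\pi]$. This is great-circle distance on the unit sphere, and so it obeys the triangle inequality. Throughout,
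\[
\varphi=\ang(a,b)\in(0,\pi],\qquad
\beta=\sin^{-1}\Big(\frac{\alpha}{1-\alpha}\Big)\in\Big(0,\frac{\pi}{2}\Big).
\]

\paragraph{Formulation as a game}
In the game $G$, player $A$ reports a unit vector $x$ and player $D$ reports a unit vector $y$. The \emph{aggregate} is the direction of $(1-\alpha)x+\alpha y$, that is,
\[
C(x,y)=\frac{x+y\sin\beta}{\lVert x+y\sin\beta\rVert}.
\]
The denominator is positive because $\sin\beta<1$. The payoffs are $C(x,y)\cdot a$ for $A$ and $C(x,y)\cdot b$ for $D$. Each player therefore wants to minimize the angle between the aggregate and its own true vector.

\begin{definition}
A report is a \emph{best response} to the opponent's report if no other report gives a higher payoff. A pair $(x,y)$ is a \emph{pure strategy Nash equilibrium}, or simply an \emph{equilibrium}, if each report is a best response to the other. It is \emph{strict} if each report is the only best response to the other.
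\end{definition}

This notion of equilibrium is the one in Definition 2 of \citep{feffer2023}.

\section{Findings}

We first identify the aggregates that each group can bring about.

\begin{lemma}\label{lem:reach}
Let $c$ be a unit vector.
\begin{enumerate}
\item[(i)] For every $y$, exactly one report $x$ gives $C(x,y)=c$.
\item[(ii)] For every $x$, some report $y$ gives $C(x,y)=c$ if and only if $\ang(x,c)\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The aggregate is $c$ exactly when $x+y\sin\beta=tc$ for some $t>0$.

(i) We need $\lVert tc-y\sin\beta\rVert=1$, or $t^2-2t(c\cdot y)\sin\beta-\cos^2\beta=0$. The constant term is negative, so there is exactly one positive root.

(ii) We need $\lVert tc-x\rVert=\sin\beta$, or $c\cdot x=\frac12(t+t^{-1}\cos^2\beta)$. As $t$ ranges over $(0,\infty)$, the right-hand side ranges over $[\cos\beta,\infty)$.
\end{proof}

\subsection{Conditions for Pure Strategy Nash Equilibrium}

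The next lemma is the key step.

\begin{lemma}\label{lem:criterion}
A pair $(x,y)$ is an equilibrium of $G$ if and only if
\begin{equation}\label{eq:criterion}
C(x,y)=a\qquad\text{and}\qquad\ang(x,b)=\varphi+\beta.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reach}(i), $x$ is a best response exactly when $C(x,y)=a$. By Lemma~\ref{lem:reach}(ii), the smallest angle from $b$ that $D$ can achieve against $x$ is
\[
\max\{0,\ \ang(x,b)-\beta\}.
\]
Indeed, the triangle inequality rules out anything smaller, and this value is attained by moving from $x$ along a shortest arc to $b$, stopping after angle $\beta$ or on arrival. Given $C(x,y)=a$, the report $y$ is thus a best response exactly when this value equals $\varphi$. Since $\varphi>0$, that means $\ang(x,b)=\varphi+\beta$.
\end{proof}

\begin{theorem}\label{thm:necessary}
If $G$ has a pure strategy Nash equilibrium, then $\varphi\le\pi-\beta$.
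\end{theorem}

\begin{proof}
By \eqref{eq:criterion}, $\varphi+\beta=\ang(x,b)\le\pi$.
\end{proof}

\subsection{Form of Pure Strategy Nash Equilibrium}

When $\varphi\le\pi-\beta$, we have $\sin\varphi>0$, so there is a unique unit vector $e\perp a$ with
\[
b=a\cos\varphi+e\sin\varphi.
\]

\begin{theorem}\label{thm:form}
If $\varphi\le\pi-\beta$, then $G$ has exactly one pure strategy Nash equilibrium, namely
\[
x'=a\cos\beta-e\sin\beta,\qquad y'=e.
\]
Its aggregate is $a$, and $\ang(x',y')=\frac{\pi}{2}+\beta$.
\end{theorem}

\begin{proof}
We have $x'+y'\sin\beta=a\cos\beta$ and $x'\cdot b=\cos(\varphi+\beta)$. As $\varphi+\beta\le\pi$, the pair $(x',y')$ satisfies \eqref{eq:criterion}. Also, $x'\cdot y'=-\sin\beta=\cos(\frac{\pi}{2}+\beta)$.

Conversely, let $(x,y)$ satisfy \eqref{eq:criterion}. The triangle inequality and Lemma~\ref{lem:reach}(ii) give
\[
\beta=\ang(x,b)-\ang(a,b)\le\ang(x,a)\le\beta,
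\]
so $x\cdot a=\cos\beta$. Then $\cos(\varphi+\beta)=x\cdot b=\cos\varphi\cos\beta+(x\cdot e)\sin\varphi$ gives $x\cdot e=-\sin\beta$. These two coordinates account for the full length of $x$, so $x=x'$. Finally, $x+y\sin\beta$ is a multiple of $a$ and hence orthogonal to $e$. This gives $y\cdot e=1$, so $y=e$.
\end{proof}

This completes the characterization. To put it in the original notation, note that $\cos\beta=\sqrt{1-2\alpha}/(1-\alpha)$. For $d=2$, we have $e=\sign(b\cdot Ra)Ra$, where $R$ is rotation by $\pi/2$. Hence
\[
x'=\frac{\big[\sqrt{1-2\alpha}\,I-\alpha\,\sign(b\cdot Ra)R\big]a}{1-\alpha},\qquad
y'=\sign(b\cdot Ra)Ra,
\]
as in Theorem 2 of \citep{feffer2023}. For $d>2$, both reports lie in the span of $a$ and $b$, which recovers Proposition 2 of that paper.

\subsection{Equilibrium at the Threshold}\label{sec:endpoint}

Theorem 1 of \citep{feffer2023} states that an equilibrium requires $\varphi<\pi-\beta$. For a counterexample, take $\alpha=1/3$, so that $\beta=\pi/6$, and let
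\[
a=(1,0),\qquad b=\Big(-\frac{\sqrt3}{2},\frac12\Big),\qquad x=-b,\qquad y=(0,1).
\]
Here $\varphi=5\pi/6=\pi-\beta$. The weighted average of the reports is $(1/\sqrt3,0)$, so the majority has its maximum payoff and the minority has payoff $-\sqrt3/2$. By Lemma~\ref{lem:reach}(ii), every aggregate $c$ available to the minority has $c\cdot b=-c\cdot x\le-\sqrt3/2$. Neither player can gain, so $(x,y)$ is an equilibrium.

The original proof correctly observes that the minority has a second best response at this angle. A tie does not prevent a Nash equilibrium, but it does prevent a strict one. With that reading, the original inequality is exact.

\begin{proposition}\label{prop:strict}
The game $G$ has a strict pure strategy Nash equilibrium if and only if $\varphi<\pi-\beta$.
\end{proposition}

The proof is in Appendix~\ref{app:strict}. Theorems~\ref{thm:necessary} and~\ref{thm:form} do not depend on it.

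\section{Discussion}

\xhdr{Where the simplification comes from}
The original argument first shows that the minority's equilibrium report is orthogonal to the aggregate. It does so by cases, according to whether $b$ lies inside, on, or outside the attainable cone. It then chooses between two orthogonal directions and substitutes the result into an explicit formula for the majority's best response. Lemma~\ref{lem:criterion} works with the minority's optimal \emph{value} instead. Because it is an equivalence, it serves for existence, nonexistence, and uniqueness alike, and orthogonality drops out in the last line. No orientation is chosen, so no reduction to the plane is needed.

\xhdr{Scope}
Our results concern pure strategies and two groups that each act as one player. We make no claims about mixed strategies, deviations by individual group members, or the outcome under truthful reporting.

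\xhdr{Conclusion}
In this game, an equilibrium aggregate ranks every pair of alternatives as the majority does. To hold that outcome, the majority must exaggerate away from the minority by exactly the angle $\beta$ that the minority can pull back. An equilibrium exists just when the sphere leaves room for this exaggeration.

\appendix
\section{Proof of Proposition~\ref{prop:strict}}\label{app:strict}

\begin{proof}
By Theorems~\ref{thm:necessary} and~\ref{thm:form}, we may assume $\varphi+\beta\le\pi$ and consider only $(x',e)$. The majority's best response is unique by Lemma~\ref{lem:reach}(i).

Suppose $\varphi+\beta<\pi$. Let $y$ be any best response to $x'$, and put $c=C(x',y)$, so that $\ang(c,b)=\varphi$. By Lemma~\ref{lem:criterion}, $(x',y)$ is an equilibrium of the game with $c$ in place of $a$. Theorem~\ref{thm:form}, applied to that game, gives $x'=c\cos\beta-y\sin\beta$ and $b=c\cos\varphi+y\sin\varphi$. Eliminating $c$ yields
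\[
y\sin(\varphi+\beta)=b\cos\beta-x'\cos\varphi.
\]
Since $\sin(\varphi+\beta)>0$, this determines $y$, and the equilibrium is strict.

Suppose instead that $\varphi+\beta=\pi$, so that $b=-x'$. The orthogonal map $Qv=2(v\cdot x')x'-v$ fixes $x'$ and $b$, so $Qe$ gives the minority the same payoff as $e$. Since $|e\cdot x'|=\sin\beta<1$, we have $Qe\ne e$, and the equilibrium is not strict.
\end{proof}

\end{document}
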